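# Reliable Facility Location in the Plane When Distant Facilities Are Pairwise Independent: The Worst Case and an Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cross moment model of Li et al. (2022) for reliable facility location. The marginal disruption probabilities are known, any two facilities beyond a threshold distance are exactly independent, and the joint distribution is otherwise adversarial. We ask which regional outage probabilities such a distribution can produce simultaneously. For Euclidean instances in the plane with disruption probabilities in $(0,1/2]$, we give a linear program of polynomial size that determines the worst-case expected cost within a factor $O(\kappa)$. We also give a polynomial-time $O(\kappa)$-approximation algorithm for the location problem. The parameter $\kappa$ is at most logarithmic in the number of facilities. It is bounded when the disruption probabilities are polynomially related, are polynomially small in the number of facilities, or have a bounded sum. The main tool characterizes, up to an absolute constant, the covariance matrices of negatively correlated Bernoulli variables with means at most $1/2$. We also show that adding up the worst cases of individual customers, which is exact under marginal information, can overestimate the cost by an unbounded factor.

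*Key words:* Uncapacitated facility location, Facility disruptions, Distributionally robust optimization, Pairwise independence, Approximation algorithms

## 1. Introduction

In the reliable uncapacitated facility location problem (RUFLP), facilities are opened before it is known which of them will be disrupted. Each customer then uses the nearest surviving facility. When only marginal disruption probabilities are available, the worst case is simple. Lu et al. (2015) show that one nested distribution is worst for every customer and every location decision.

Li et al. (2022) observe that this can be very conservative. Their main robust experiments add the information that any two sufficiently distant facilities are independent, and the resulting decisions can be much better. However, the nested distribution is no longer feasible. They find the worst case by column generation over exponentially many scenarios, which gives neither a description of it nor a polynomial bound on the running time.

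This paper asks what replaces the nested distribution. Two restrictions on the adversary are easy to see. First, a region cannot lose all its facilities more often than it loses any one facility or any one distant pair. Second, independence fixes the variance of the number of disruptions among mutually distant facilities. The second restriction acts as a budget that nearby regions and different distance scales must share. We show that suitable forms of these two restrictions describe the worst case.

Let $q_{\min}$ and $q_{\max}\le 1/2$ be the extreme disruption probabilities. Over all sets of mutually distant facilities, let $m$ be the largest cardinality and $\Lambda$ the largest expected number of disruptions. Our guarantees depend on

$$
\kappa:=1+\min\left\{\Lambda,\ \frac{\log m}{\log(1/q_{\max})},\ \frac{\log(1/q_{\min})}{\log(1/q_{\max})}\right\}. \tag{1}
$$

For identical probabilities, $\kappa\le2$. With at most 100 facilities and $q_{\max}\le0.2$, as in Table 2 of Li et al. (2022), $\kappa<4$.

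Our contributions for planar instances are the following.

- We approximate the worst-case cost of any decision within $O(\kappa)$ by a compact linear program. The distributions constructed in the proof satisfy all moment equalities exactly.
- We give a deterministic polynomial-time $O(\kappa)$-approximation algorithm for the location problem. To our knowledge, it is the first approximation guarantee for this model.
- We show that the sum of the customers' individual worst cases can exceed the joint worst case by a factor $\Omega(\log(1/q))$, even when every facility has disruption probability $q$.

Section 2 reviews related work, and Section 3 states the model. Section 4 presents the bound and the algorithm. Section 5 examines an instance, and Section 6 concludes. The proofs are in Appendix A.

## 2. Literature Review

### 2.1. On Reliable and Robust Facility Location

Snyder and Daskin (2005) study independent disruptions with identical probabilities, for which Shen et al. (2011) obtain a constant-factor approximation. Distributionally robust versions use marginal probabilities (Lu et al. 2015), Wasserstein balls (Xie 2020), or probabilities of joint events (Li et al. 2022). The guarantees of Agrawal et al. (2010) and Linhares and Swamy (2019) for robust facility location concern uncertain customers and different ambiguity sets.

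### 2.2. On Probability Bounds with Pairwise Information

Boros and Prékopa (1989), Padmanabhan and Natarajan (2021), and Ramachandra and Natarajan (2023) bound the probability of a single event from pairwise information. Kaski et al. (2026) prove hardness for optimal bounds on a union. A location objective involves many events under one distribution, and Section 5 shows that even exact bounds for the separate events do not determine it within a constant factor.

### 2.3. On the Methods Used

We use shifted quadtrees (Chan 1998), common shocks (Marshall and Olkin 1967), the dyadic Carleson embedding (see Nazarov et al. 1999), and the sine transformation of Krivine (1979). Lemma 1 combines Riesz products with an ordering related to the eigenvalue bound of Wilf (1967). Pătraşcu and Thorup (2016) use recursive constructions on trees to obtain unfavorable distributions with limited independence in hashing. Our construction across scales is in the same spirit, but it must accommodate arbitrary weights and unequal marginals.

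## 3. Model Formulation

The customers $I$ and the potential facilities $J$ are points in the plane. Customer $i$ has demand $d_i$, and facility $j$ has setup cost $f_j$. The unit transportation cost $c_{ij}$ is the Euclidean distance, which replaces the great circle distance of the original experiments. The unit penalty is $c_{i0}\ge\max_jc_{ij}$. All input numbers are rational.

Let $Y_j=1$ if facility $j$ is disrupted and $Y_j=0$ otherwise. We write $q_j\in(0,1/2]$ for its *disruption* probability, which is $1-q_j$ in the notation of Li et al. (2022). Two facilities are *distant* if they are at least $\Delta>0$ apart. The ambiguity set is

$$
P:=\{\boldsymbol p:\ \mathbb E_{\boldsymbol p}Y_j=q_j\ \ \forall j\in J,\quad \mathbb E_{\boldsymbol p}Y_jY_k=q_jq_k\ \text{ for all distant } j,k\}.
$$

For a decision $\boldsymbol x\in\{0,1\}^{|J|}$, the transportation and penalty cost is

$$
Q(\boldsymbol x,Y)=\sum_{i\in I}d_i\int_0^{c_{i0}}\mathbf 1\{\text{all open facilities within distance } r \text{ of } i \text{ are disrupted}\}\,dr. \tag{2}
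$$

The separation problem is to evaluate $Z_{sep}(\boldsymbol x):=\max_{\boldsymbol p\in P}\mathbb E_{\boldsymbol p}Q(\boldsymbol x,Y)$. The location problem is

$$
\mathcal P:\quad\min_{\boldsymbol x\in\{0,1\}^{|J|}}\ \sum_{j\in J}f_jx_j+Z_{sep}(\boldsymbol x).
$$

Some restriction on the cross moments is necessary. Li et al. (2022) prove that their general separation problem is NP-hard by a reduction with zero costs. The following observation excludes approximation even when feasibility is known.

**Proposition 1.** *With arbitrary exact marginal and partial cross moments, it is NP-hard to decide whether the worst-case cost is positive. This holds for one customer in the plane, even if a feasible distribution is supplied.*

Throughout, $c$ and $C$ without subscripts denote positive absolute constants whose values may change between occurrences.

## 4. The Approximation Algorithm

We first replace the discs in (2) by nested squares. Choose the unit of length so that $\Delta=2$, and take $2^H\ge\max\{1,12\max_ic_{i0}\}$. Consider three dyadic grids of half-open squares with sides at most $2^H$, shifted by $\tau2^H(1,1)/3$ for $\tau=0,1,2$.

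At side length $\ell$, parallel lines of different grids are at least $\ell/3$ apart. An open disc of radius $\ell/6$ is therefore cut by at most one grid in each coordinate, and it lies in a square of a remaining grid.

For customer $i$ and radius $r$, take the dyadic length $\ell\in(6r,12r]$ and such a square $S(i,r)$, depending only on $i$ and $\ell$. It contains the disc of radius $r$ around $i$ and lies in the disc of radius $17r$. Fix a rational $r_0>0$ of polynomial encoding length such that $17r_0$ is smaller than 1 and than every positive $c_{ij}$. For $r<r_0$, use $S(i,r_0)$ instead, which contains the same facilities.

Define the weight of a square by

$$
w_S:=\sum_{i\in I}d_i\cdot\text{length}\{r\in(0,c_{i0}):S(i,r)=S\}.
$$

Let $E_S$ be the event that all open facilities in $S$ are disrupted. By (2),

$$
\sum_Sw_S\mathbf 1_{E_S}\le Q(\boldsymbol x,Y)\le17\sum_Sw_S\mathbf 1_{E_S}. \tag{3}
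$$

In each grid, retain the squares that contain a customer or a facility, down to the side length used for $r_0$. They are the *nodes* of a forest of polynomial size. Neither the three forests nor their weights depend on $\boldsymbol x$.

### 4.1. Separation Problem

Fix a decision and one forest. A *cell* is a grid square of side 1. Two cells are *neighbors* if their indices differ by at most 2 in each coordinate, so a cell has 25 neighbors including itself. A cell contains no distant pair, while facilities in non-neighboring cells are always distant.

The *leader* of a cell is its open facility with the smallest $q_j$, with ties broken by index. A node is *regular* if its side is at least 1 and it contains an open facility. All other nodes are *simple*. For a regular node $S$ with set of leaders $L(S)$, let

$$
n(S):=|L(S)|,\qquad \mu(S):=\sum_{j\in L(S)}\frac1{q_j}.
$$

For any node, let $u(S)$ be the minimum of 1, the probabilities $q_j$ of its open facilities, and the products $q_jq_k$ of its distant open pairs. Then $\boldsymbol p(E_S)\le u(S)$ for all $\boldsymbol p\in P$.

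Set $B:=\lceil(4/q_{\min})^3\rceil$, and divide the regular nodes into *windows*

$$
\mathcal W_t:=\{S:B^t\le n(S)<B^{t+1}\},\qquad t=0,1,\dots
$$

For each window, consider the following linear program, in which all nodes range over $\mathcal W_t$:

$$
V_t:=\max_{\pi\ge0}\ \sum_Sw_S\Pi_S,\qquad\text{where }\ \Pi_S:=\sum_{T\supseteq S}\pi_T,
$$

subject to

$$
\Pi_S\le u(S)\qquad\forall S, \tag{4}
$$

$$
\sum_{S\subseteq T}\pi_S\,\mu(S)^2\le\mu(T)\qquad\forall T. \tag{5}
$$

Here $\pi_S$ represents the probability that $S$ is a maximal fully disrupted node of its window. Constraint (5) is the shared variance budget. Let $V(\boldsymbol x)$ be the sum, over the three forests, of $\sum_{S\text{ simple}}w_Su(S)+\sum_tV_t$.

**Theorem 1.** *For every instance of the planar model of Section 3 and every decision $\boldsymbol x$,*

$$
c\,V(\boldsymbol x)\le Z_{sep}(\boldsymbol x)\le C\kappa\,V(\boldsymbol x).
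$$

The main difficulty is the lower bound. Regional outages create positive covariances, and membership in $P$ requires cancelling them exactly. The next lemma provides the cancellation.

**Lemma 1.** *Let $a_j\in(0,1/2]$, and let $D$ be a symmetric nonnegative matrix with zero diagonal. Suppose that*

$$
D_{jk}\le\frac{a_ja_k}{128}\quad\forall j,k,\qquad D\preceq\frac{\operatorname{diag}(a)}{128}.
$$

*Then there are Bernoulli variables with means $a_j$ and covariances $-D_{jk}$ for all $j\ne k$.*

Both conditions are necessary when 128 is replaced by 1. They then follow from the nonnegativity of joint probabilities and the positive semidefiniteness of a covariance matrix.

### 4.2. Location Problem

To optimize over $\boldsymbol x$, we use a dual description. For a vector $v$ on the leaders, write $v(S):=\sum_{j\in L(S)}v_j$. A *certificate* for a decision in one forest consists of a set $\mathcal A$ of nodes containing all simple nodes, and a vector $v^t\ge0$ for each window, such that

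$$
v^t(T)^2\ge\sum_{S\in\mathcal W_t\setminus\mathcal A,\ S\subseteq T}w_S\qquad\forall t,\ \forall T\in\mathcal W_t. \tag{6}
$$

Its *energy* is $\mathcal E(v):=\sum_t\sum_jq_j(v^t_j)^2$. The nodes in $\mathcal A$ are paid for individually, and the energy pays for all the others together.

A *plan* for a forest consists of a decision with at most one open facility in each leaf, a certificate for this decision, and at most one additional *purchased* distant pair inside each node. Let $\hat u(S)$ be the minimum of 1 and the following numbers:

- the probabilities $q_j$ of the open facilities in $S$;
- the products $q_jq_k$ of distant pairs among the 26 most reliable leaders in $S$;
- the products $q_jq_k$ of pairs purchased at $S$ or its descendants.

The cost of the plan is

$$
\sum_jf_jx_j+\sum_{\text{purchases }\{j,k\}}(f_j+f_k)+\sum_{S\in\mathcal A}w_S\hat u(S)+\mathcal E(v). \tag{7}
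$$

**Algorithm DP**

*Step 0.* Construct the three weighted forests.

*Step 1.* For each forest, find a plan that minimizes (7) within an absolute constant factor, using the dynamic program in Appendix A.4.

*Step 2.* Open every facility that is opened or purchased in any of the three plans.

**Theorem 2.** *For the planar model of Section 3, Algorithm DP runs in time polynomial in the input length and returns an $O(\kappa)$-approximate solution to $\mathcal P$.*

## 5. An Illustrative Instance

Place $m=\lceil q^{-2}\rceil$ open facilities on a horizontal line at spacing $\Delta=2$, each with disruption probability $q\le1/2$. At each facility, place a customer with unit demand and penalty $2m$.

**Proposition 2.** *In this instance, $Z_{sep}=\Theta(qm)$. If each customer is assigned its own worst distribution in $P$, the total cost is $\Omega(qm\log(1/q))$.*

Against a single customer, the adversary can cause a loss of order $q$ at each of about $\log(1/q)$ scales. Against all customers, these scales compete for the same variance budget.

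The equalities in $P$ also matter. If the marginal and pair probabilities were only upper bounds, the adversary could disrupt all facilities with probability $q^2$. The cost would then be at least $2m$, which is larger by a factor of order $1/q$.

## 6. Conclusions

For the planar cross moment model with disruption probabilities at most $1/2$, the worst case is determined within $O(\kappa)$ by single facilities, distant pairs, and regional variance budgets. This description also yields an approximation algorithm for the location decision.

The absolute constants and the degree of the running time are large, and we make no claim of a computational advantage over the cutting plane algorithm on small instances. We have not determined whether the factor $\kappa$ can be removed for all marginals. General metric spaces and independence of higher order also remain open.

## Appendix A: Proofs of Theorems

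### A.1. Proof of Proposition 1

Take a graph on $N$ vertices and put $a=1/(3N)$. For each vertex $v$, create an open facility $s_v$ and closed facilities $y_{v1},y_{v2},y_{v3}$. Specify the following disruption probabilities:

- $3a$ for $s_v$, and $a$ for each $y_{vk}$;
- $a$ for each pair $\{s_v,y_{vk}\}$;
- $0$ for $\{y_{vk},y_{vl}\}$ with $k\ne l$, and for $\{y_{vk},y_{v'k}\}$ when $vv'$ is an edge.

Disrupting a uniformly random pair $\{s_v,y_{vk}\}$ is feasible. Place all facilities at the location of one customer with unit demand and unit penalty. The expected cost is the probability that all the $s_v$ are disrupted.

Under any feasible distribution, the disruption of $s_v$ is accompanied by that of exactly one $y_{vk}$. A positive cost therefore gives a proper 3-coloring.

Conversely, take a proper 3-coloring and permute its colors at random. With probability $3a$, disrupt all the $s_v$ and the $y_{vk}$ selected by the coloring, and otherwise disrupt nothing. This distribution is feasible and has positive cost. ∎

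### A.2. Proof of Lemma 1

Write $A=\operatorname{diag}(a)$. For a symmetric nonnegative matrix $D$ with zero diagonal, let $s(D)$ be the least $s$ such that $D_{jk}\le sa_ja_k$ for all $j,k$ and $D\preceq sA$.

*Claim.* If $s=s(D)\le1/64$, there is a distribution with means $a$ and off-diagonal covariances $-D+F$, where $F$ is symmetric and nonnegative, has zero diagonal, and satisfies $s(F)\le32s^2$.

Apply the Perron–Frobenius theorem to each connected component of $A^{-1}D$. This gives a vector $z>0$ with $Dz\le sAz$. Number the indices so that $z$ is nonincreasing. Then

$$
\sum_{k<j}D_{jk}\le sa_j.
$$

For $k<j$, set $\sigma_k^2=a_k(1-a_k)$ and $\gamma_{jk}=4D_{jk}/(a_j\sigma_k^2)$. We have

$$
0\le\gamma_{jk}\le8s,\qquad\sum_{k<j}\gamma_{jk}a_k\le8s.
$$

Put each index in a set $U$ independently with probability $1/2$. Draw the variables in $U$ independently with their prescribed means. Given these, draw the others independently, setting $Y_j=1$ with probability

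$$
a_j\prod_{k\in U,\ k<j}\bigl(1-\gamma_{jk}(Y_k-a_k)\bigr).
$$

This number lies in $[0,a_je^{8s}]\subseteq[0,1]$. Given $U$, every $Y_j$ has mean $a_j$.

Fix $k<j$ and condition on $U$. The covariance of $Y_j$ and $Y_k$ is zero if $j\in U$, and it is $-4D_{jk}$ if $k\in U$ and $j\notin U$. If neither index is in $U$, it is

$$
a_ja_k\Bigl(\prod_{l\in U,\ l<k}(1+\gamma_{jl}\gamma_{kl}\sigma_l^2)-1\Bigr).
$$

Let $\theta=\sum_{l<k}\gamma_{jl}\gamma_{kl}\sigma_l^2\le64s^2$. Averaging over $U$ and using $e^\theta-1\le2\theta$, we obtain covariance $-D_{jk}+F_{jk}$ with

$$
0\le F_{jk}\le\tfrac12a_ja_k\theta\le\min\{32s^2a_ja_k,\ 16(DA^{-1}D)_{jk}\}.
$$

The norm of a symmetric nonnegative matrix equals its largest eigenvalue and is monotone in its entries. Hence $\|A^{-1/2}FA^{-1/2}\|\le16\|A^{-1/2}DA^{-1/2}\|^2\le16s^2$, which proves the claim.

Now set $D_0=2D$. Apply the claim to $D_i$, and let $D_{i+1}$ be twice the resulting error matrix. By induction, $s(D_i)\le1/64$ for every $i$. Mix these distributions with weights $2^{-i-1}$. They have the same means, so the off-diagonal covariances of the mixture are

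$$
\sum_{i\ge0}2^{-i-1}\left(-D_i+\tfrac12D_{i+1}\right)=-D.\qquad∎
$$

### A.3. Proof of Theorem 1

We use the following form of the Carleson embedding and include its standard proof.

**Lemma 2.** *If $\pi\ge0$ satisfies (5), then $\sum_S\pi_Sv(S)^2\le4\sum_jq_jv_j^2$ for every real vector $v$ on the leaders. In particular, $\Pi_S\le4/\mu(S)$.*

*Proof.* Give leader $j$ mass $1/q_j$, and let $\phi_j=q_j|v_j|$. Write $\phi_S$ for the average of $\phi$ on $S$, and $\phi^*_j$ for the largest such average over nodes of the window containing $j$ (zero if there is none). Applying (5) to the maximal nodes with $\phi_S>\lambda$ gives

$$
\sum_{S:\,\phi_S>\lambda}\pi_S\mu(S)^2\le\mu\{\phi^*>\lambda\}.
$$

Integrate against $2\lambda\,d\lambda$. The first assertion follows from $|v(S)|\le\mu(S)\phi_S$ and Doob's inequality $\|\phi^*\|_2\le2\|\phi\|_2$. For the second, take $v_j=1/q_j$ on $L(S)$ and zero elsewhere. ∎

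By (3), it suffices to prove the bounds of Theorem 1 for $\max_{\boldsymbol p\in P}\sum_Sw_S\boldsymbol p(E_S)$ in one forest.

**Step 1: the upper bound.** Fix $\boldsymbol p\in P$ and a window. Let $\mathcal M$ be the random family of maximal fully disrupted nodes in the window, and set $\pi_S=\boldsymbol p(S\in\mathcal M)$. Then $\Pi_S=\boldsymbol p(E_S)$, so (4) holds. We claim that

$$
\sum_{S\subseteq T}\pi_S\mu(S)^2\le C\kappa\,\mu(T). \tag{8}
$$

For a regular node $R$, let $X_R=\sum_{j\in L(R)}Y_j/q_j$. Its mean is $n(R)$. Leaders in non-neighboring cells are independent, so its variance is at most $25\mu(R)$. The members of $\mathcal M$ are disjoint, and therefore

$$
\sum_{S\in\mathcal M,\ S\subseteq R}\mu(S)^2\le X_R^2. \tag{9}
$$

Coloring the cells by their indices modulo 3 divides the leaders into nine mutually distant sets. Thus $n(T)\le9m$, and the Cauchy–Schwarz inequality gives $n(T)^2\le9\Lambda\mu(T)$. Taking expectations in (9) with $R=T$ bounds the left side of (8) by $(25+9\Lambda)\mu(T)$.

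For the other terms in (1), put $b=q_{\max}^{-1/2}\ge\sqrt2$. Divide the nodes of the window inside $T$ into bands $b^i\le n(S)<b^{i+1}$. There are at most $2+\log_b\min\{B,9m\}$ bands.

Let $R$ be a maximal node of one band. If it contains a member $S$ of $\mathcal M$ from that band, then

$$
X_R\ge\mu(S)\ge b^2n(S)\ge b\,n(R),
$$

and so $X_R^2\le12(X_R-n(R))^2$. By (9), the nodes of this band inside $R$ contribute at most $300\mu(R)$ to (8). The maximal nodes of a band are disjoint, so each band contributes at most $300\mu(T)$. This proves (8).

Consequently $\pi/(C\kappa)$ is feasible for (4)–(5). Together with $\boldsymbol p(E_S)\le u(S)$ for the simple nodes, this proves the upper bound.

**Step 2: preparation for the lower bound.** We divide the value of the forest into eight parts: the simple nodes, the four windows $t=0,1,2,3$, and the three residue classes modulo 3 of the windows $t\ge4$. It suffices to attain a constant fraction of each part by some distribution in $P$.

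For the simple nodes, draw one uniform variable on $[0,1]$ for each cell, independently. Disrupt facility $j$ if the variable of its cell is at most $q_j$. This distribution lies in $P$ and attains $u(S)$ at every simple node.

For the windows, we introduce Bernoulli *switches*. In each cell, group the open facilities according to the power of two $a$ with $2a\le q_j<4a$. Each group $g$ has a switch with mean $a_g=a$. A facility is disrupted if its switch is on, and otherwise independently with probability $(q_j-a_g)/(1-a_g)$. Closed facilities are drawn independently of everything else.

Call two switches *linked* if they control a distant pair. Any distribution of the switches with the prescribed means and zero covariance on linked pairs gives a member of $P$.

Put $a_*=q_{\min}/4$ and $\nu_g=1/a_g$. Then $a_*<a_g\le1/4$. A cell with leader $j$ has total $\nu$-mass between $4$ and $8/q_j\le2/a_*$. Fix an optimal $\pi$ in each window. Lemma 2 and the Cauchy–Schwarz inequality within cells give

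$$
\sum_{S\in\mathcal W_t}\pi_S\Bigl(\sum_{g\in S}|z_g|\Bigr)^2\le32\sum_ga_gz_g^2\qquad\text{for all }z. \tag{10}
$$

**Step 3: a single window.** Let $\varepsilon=2^{-13}$. Each node $S$ of the window fires independently with probability $1-e^{-\varepsilon\pi_S}$ and turns on all its switches. By (4), this turns on switch $g$ with probability at most $4\varepsilon a_g$. Add independent individual shocks to raise each mean to $a_g$.

Write $\Pi_{gg'}=\sum_{S\ni g,g'}\pi_S\le1$. The covariance of two distinct switches is

$$
(1-a_g)(1-a_{g'})\left(e^{\varepsilon\Pi_{gg'}}-1\right)\in[0,2\varepsilon\Pi_{gg'}].
$$

Let $D$ consist of these covariances on linked pairs, with zeros elsewhere. For a linked pair, (4) gives $\Pi_{gg'}\le16a_ga_{g'}$, so $D_{gg'}\le32\varepsilon a_ga_{g'}$. By (10), $D\preceq64\varepsilon\operatorname{diag}(a)$.

Lemma 1 supplies a distribution with means $a$ and covariances $-D$. Its equal mixture with the shock distribution has zero covariance on all linked pairs. It gives $\boldsymbol p(E_S)\ge\varepsilon\Pi_S/4$, and hence attains at least $\varepsilon V_t/4$.

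**Step 4: many windows at once.** Fix a residue class of windows $t\ge4$. We construct a random function $h$ on the switches that equals 1 on regions with an outage. Each outage is offset by a small decrease over a much larger region, which makes the contributions of different windows orthogonal.

List the cells with leaders in depth-first order, so that each regular node $S$ is an interval of $n(S)$ cells. Partition the integers into nested intervals of lengths $B,B^2,\dots$, using a common uniformly random shift. For window $t$, call the intervals of length $B^{t-1}$ *atoms* and those of length $B^{t+2}$ *pieces*. A piece of one window lies in an atom of every higher window in the class.

A node of window $t$ crosses a boundary between its pieces with probability at most $1/B$. Set $\pi_S=0$ for such nodes, and fix a shift that preserves at least half of the total objective. From now on, $\Pi$ refers to these reduced values. Complete the highest pieces with dummy cells, each having one switch of mean $1/4$.

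Lemma 2 gives $\Pi_S\le2B^{-t}$ in window $t$. A piece $R$ contains at most $B^2$ minimal nodes of its window. With the sum taken over that window, we get

$$
\pi(R):=\sum_{S\subseteq R}\pi_S\le2B^{2-t}. \tag{11}
$$

For $S\subseteq R$, let $S^+$ be the union of the atoms meeting $S$. It has at most $2B^{t+1}$ cells. Since $B\ge a_*^{-3}$ and $a_*\le1/8$,

$$
\rho_S:=\frac{\nu(S^+)}{\nu(R\setminus S^+)}\le\frac2{a_*B}\le\frac{a_*}4.
$$

Start with $h=0$ and process the pieces from the highest window downward. Skip a piece if a higher piece containing it has fired. Otherwise, $h$ has a constant value $h_R$ on the piece $R$. Define

$$
\psi_S=(1-h_R)\left(\mathbf 1_{S^+}-\rho_S\mathbf 1_{R\setminus S^+}\right).
$$

For each $S\subseteq R$, with probability $\pi_S$, let $R$ fire and add $\psi_S$ to $h$. These choices are mutually exclusive. With the remaining probability, add $-\sum_S\pi_S\psi_S/(1-\pi(R))$.

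Every increment has conditional mean zero. Inductively, a non-firing increment has absolute value at most $4\pi(R)$, so (11) gives $|h_R|\le16/B^2\le a_*/4$. A piece is skipped with probability at most $1/2$. The final function therefore satisfies

$$
\mathbb Eh=0,\qquad-a_*\le h\le1,\qquad\operatorname{Prob}(h=1\text{ on }S)\ge\Pi_S/2. \tag{12}
$$

We next bound its covariance matrix $\Gamma$. Use the inner product $\langle\phi,\psi\rangle=\sum_g\nu_g\phi_g\psi_g$. Let $\mathcal H_R$ be the space of functions supported on $R$, constant on its atoms, and orthogonal to $\mathbf 1_R$. These spaces are mutually orthogonal, and $\psi_S\in\mathcal H_R$. Let $\phi_R$ be the projection of a function $\phi$ on $\mathcal H_R$.

The increments are martingale differences. Since $\pi(R)\le1/2$, the Cauchy–Schwarz inequality bounds the second moment of the non-firing increment by that of the firing increments. Also, $\langle\phi,\psi_S\rangle=(1-h_R)(1+\rho_S)\langle\phi_R,\mathbf 1_{S^+}\rangle$. Hence

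$$
\mathbb E\langle\phi,h\rangle^2\le C\sum_R\sum_{S\subseteq R}\pi_S\langle|\phi_R|,\mathbf 1_{S^+}\rangle^2. \tag{13}
$$

The set $S^+$ is covered by $S$ and two end atoms. By (10), the terms for $S$ contribute at most $C\|\phi_R\|^2$.

For an atom $\alpha$, every node of the window that meets $\alpha$ contains one of its end cells. The nodes containing a given cell form a chain, so those meeting $\alpha$ have total $\pi$-mass at most $4B^{-t}$. Moreover,

$$
\langle|\phi_R|,\mathbf 1_\alpha\rangle^2\le\nu(\alpha)\|\phi_R\mathbf 1_\alpha\|^2\le B^t\|\phi_R\mathbf 1_\alpha\|^2.
$$

Thus the end atoms also contribute at most $C\|\phi_R\|^2$. By orthogonality, (13) is at most $C\|\phi\|^2$. Equivalently, for an absolute constant $K$,

$$
0\preceq\Gamma\preceq K\operatorname{diag}(a). \tag{14}
$$

Given $h$, turn on the switches independently with probabilities $a_g+(1-a_g)h_g$. By (12), this defines a distribution $\boldsymbol p_1$ with means $a_g$ and off-diagonal covariances $(1-a_g)(1-a_{g'})\Gamma_{gg'}$. It turns on all switches of $S$ with probability at least $\Pi_S/2$.

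**Step 5: exact cancellation.** The matrix $\Gamma$ may have entries of both signs, so Lemma 1 does not apply directly. Let $\alpha,\beta$ range over the atoms of the lowest window in the class. The function $h$ is constant on each of them, so we may write $\Gamma_{\alpha\beta}$. Each has $\nu(\alpha)\ge B^3\ge a_*^{-2}$.

By (14), the matrix with entries $\Gamma_{\alpha\beta}\sqrt{\nu(\alpha)\nu(\beta)}$ is positive semidefinite and has norm at most $K$. Its off-diagonal part therefore also has norm at most $K$. Set

$$
\eta=\frac1{768},\qquad\varepsilon'=\frac\eta{2K},\qquad\delta_\alpha=\sqrt{\frac\eta{\nu(\alpha)}}.
$$

Let $G$ have zero diagonal and off-diagonal entries $G_{\alpha\beta}=-\varepsilon'\Gamma_{\alpha\beta}/(\delta_\alpha\delta_\beta)$. Then $\|G\|\le1/2$.

The operator norm is submultiplicative under entrywise products. The entrywise sine thus satisfies $\|\sin(\pi G/2)\|\le\sinh(\pi/4)<1$. Take a centered Gaussian vector with covariance $\mathrm{Id}+\sin(\pi G/2)$, and let $\zeta$ be its vector of signs. The arcsine identity gives $\mathbb E\zeta_\alpha\zeta_\beta=G_{\alpha\beta}$ for $\alpha\ne\beta$.

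Given $\zeta$, draw different atoms independently. Within $\alpha$, use Lemma 1 with means $a'_g$ and covariances $-D_{gg'}$, where

$$
a'_g=a_g+(1-a_g)\delta_\alpha\zeta_\alpha,\qquad D_{gg'}=(1-a_g)(1-a_{g'})(\delta_\alpha^2+\varepsilon'\Gamma_{\alpha\alpha})\quad(g\ne g').
$$

Its hypotheses hold. Indeed, $a_g/2\le a'_g\le3a_g/2\le1/2$, and $D_{gg'}\le3\eta/(2\nu(\alpha))\le6\eta a'_ga'_{g'}$. The Cauchy–Schwarz inequality gives $D\preceq3\eta\operatorname{diag}(a')$.

The resulting distribution $\boldsymbol p_2$ has means $a_g$. Both within and between atoms, its off-diagonal covariances are $-\varepsilon'(1-a_g)(1-a_{g'})\Gamma_{gg'}$. All switches are therefore pairwise independent under $(\varepsilon'\boldsymbol p_1+\boldsymbol p_2)/(1+\varepsilon')$. Discarding the dummy cells gives a member of $P$ with $\boldsymbol p(E_S)\ge c\Pi_S$ throughout the residue class. This completes the lower bound. ∎

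### A.4. Proof of Theorem 2

**Lemma 3.** *Fix a decision $\boldsymbol x$ and a forest.*

*(a) There is a certificate with $\sum_{S\in\mathcal A}w_Su(S)+\mathcal E(v)\le2V(\boldsymbol x)$.*

*(b) For every certificate and every $\boldsymbol p\in P$, we have $\sum_{S\notin\mathcal A}w_S\boldsymbol p(E_S)\le C\kappa\,\mathcal E(v)$.*

*Proof.* (a) Work in one window, and write $w[T]$ for the sum of $w_S$ over its nodes $S\subseteq T$. By linear programming duality, there are $y,z\ge0$ with

$$
\sum_Sy_Su(S)+\sum_Sz_S\mu(S)=V_t,\qquad y[T]+\mu(T)^2\sum_{R\supseteq T}z_R\ge w[T]\quad\forall T.
$$

Put $v_j=q_j^{-1}(\sum_{R\ni j}z_R)^{1/2}$. Then $\sum_jq_jv_j^2=\sum_Sz_S\mu(S)$ and $y[T]+v(T)^2\ge w[T]$.

Place $S$ in $\mathcal A$ if $w[S]>2v(S)^2$. The maximal nodes outside $\mathcal A$ and inside $T$ are disjoint. Summing over them shows that the weight outside $\mathcal A$ and inside $T$ is at most $2v(T)^2$. Thus $v^t=\sqrt2\,v$ satisfies (6).

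For $S\in\mathcal A$, we have $w[S]\le2y[S]$. For each $\lambda$, the family $\{S:u(S)>\lambda\}$ is closed under passing to descendants in the window. Summing over the maximal members of its intersection with $\mathcal A$ gives

$$
\sum_{S\in\mathcal A:\,u(S)>\lambda}w_S\le2\sum_{S:\,u(S)>\lambda}y_S.
$$

Integrating in $\lambda$ and adding the energy bounds the cost of the window by $2V_t$. Adding the other windows and the simple nodes proves (a).

(b) In each window, take $\pi$ from Step 1 of Appendix A.3. By (6), (8), and Lemma 2,

$$
\sum_{S\in\mathcal W_t\setminus\mathcal A}w_S\boldsymbol p(E_S)\le\sum_{T\in\mathcal W_t}\pi_Tv^t(T)^2\le C\kappa\sum_jq_j(v^t_j)^2.\qquad∎
$$

**Existence of a cheap plan.** Let $\boldsymbol x^*$ be optimal, with value OPT. Keep only its most reliable open facility in each leaf. This preserves the leaders, the windows, and $u(S)$ at simple nodes. Use the certificate of Lemma 3(a) for $\boldsymbol x^*$.

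For each two distinct neighboring cells, take the distant pair between them that is open in $\boldsymbol x^*$ and has the smallest product, if there is one. Offer it at the smallest node containing both cells, if such a node exists. Each node purchases its best offer. Each facility is purchased at most 24 times.

We claim that $\hat u(S)\le u(S)$, where $u$ refers to $\boldsymbol x^*$. This is immediate if $u(S)$ equals 1 or is attained by one facility or by a pair in neighboring cells. A pair in non-neighboring cells can be replaced by the two leaders. If one of these is not among the best 26 in $S$, replace it by one of the best 26 whose cell does not neighbor that of its partner. Such a leader exists because a cell has only 25 neighbors. Repeating this for the partner proves the claim.

By Theorem 1, this plan costs at most

$$
25\sum_jf_jx_j^*+2V(\boldsymbol x^*)\le C\cdot\mathrm{OPT}.
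$$

**The dynamic program.** Process the forest from the leaves upward, keeping the least cost of each state. At a node of side less than 1, the state is its most reliable open facility, if any. At a larger node $S$, it consists of:

- $n(S)$ and the best $\min\{26,n(S)\}$ leaders;
- the best pair purchased in the subtree;
- $\mu(S)$, together with $v^t(S)$ and the right side of (6) for the window $t$ of $S$.

The last three numbers are zero if $S$ has no open facility.

A transition enumerates the states of the at most four children and the purchase at $S$. These determine $n(S)$, $\mu(S)$, the window, and $\hat u(S)$. A child in the same window passes on its value of $v^t$ and its sum in (6).

For a regular child $R$ in a lower window, choose a new value $v^t(R)$ and pay $v^t(R)^2/\mu(R)$. This is the least energy with that total, attained by distributing it in proportion to $1/q_j$. The constraints of window $t$ depend only on the total. A cell with a leader chooses its own value of $v^0$ in the same way.

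Finally, $S$ either joins $\mathcal A$ and pays $w_S\hat u(S)$, or adds $w_S$ to the sum in (6). Simple nodes must take the first option. At regular nodes, we check (6).

It remains to discretize the three real coordinates. Assume the forest has a positive weight, since otherwise the empty plan suffices. Let $w_{\min}$ be the least positive weight and $w_{\rm tot}$ the total weight. A newly chosen value never needs to exceed $\sqrt{w_{\rm tot}}$. Deleting those below $\sqrt{w_{\min}}/(2|J|)$ and doubling the others preserves (6). The positive coordinates then lie in ranges whose logarithms are polynomial in the input length.

Let $N$ be the number of nodes. Round $\mu$ and $v^t$ down, and the sum in (6) up, to powers of $1+1/N$ at each node. Any plan accepted after rounding is feasible, and its true cost is no larger than its computed cost.

Conversely, the accumulated rounding along any path is an absolute constant factor. Multiplying the chosen values of $v^t$ by a sufficiently large constant makes the plan above acceptable, at a constant factor in cost. The same argument applies to any plan. There are polynomially many states and transitions.

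**The returned decision.** Let $\hat{\boldsymbol x}$ be the union in Step 2 of the algorithm. Its setup cost is at most the sum of the three plan costs. Opening more facilities can only shrink $E_S$. Thus, for every $\boldsymbol p\in P$, a node in $\mathcal A$ has outage probability at most $\hat u(S)$, and Lemma 3(b) bounds the other nodes. By (3), the objective value of $\hat{\boldsymbol x}$ is at most $C\kappa$ times the sum of the plan costs, and hence at most $C\kappa\cdot\mathrm{OPT}$. ∎

### A.5. Proof of Proposition 2

Here $\kappa\le2$, every facility is a leader, and there is one window because $B>m$. A node of positive weight and side $\ell\ge1$ contains a disc of radius $\ell/12<2m$ around a facility. Hence $\ell/24\le n(S)\le\ell$.

Each customer contributes at most $\ell/6$ in total to nodes of side at most $\ell$. Thus $w[S]\le n(S)\ell/6\le4n(S)^2$ for regular nodes of positive weight. Summing over maximal such descendants extends the bound to all regular nodes.

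Taking $v_j=2$ and letting $\mathcal A$ consist of the simple nodes gives a certificate with energy $4qm$. The simple nodes cost $O(qm)$, so Lemma 3(b) and (3) give $Z_{sep}=O(qm)$. Each customer pays at least 2 whenever its own facility is disrupted, so $Z_{sep}\ge2qm$.

Now retain a single customer. Its nodes of positive weight form a chain in each forest. Put $\pi_S=q/(48\ell)$ on those with side $\ell\ge1/q$, and zero elsewhere. Summing a geometric series gives $\Pi_S\le q^2\le u(S)$.

If the largest selected node inside $T$ has side $\ell$, the left side of (5) is at most $\ell/(24q)\le\mu(T)$. Thus $\pi$ is feasible. Each dyadic side $\ell\in[1/q,12m]$ has weight $\ell/12$ in one of the forests and contributes at least $q/576$ to $V$. Theorem 1 gives this customer a worst-case cost of $\Omega(q\log(1/q))$. Summing over the customers completes the proof. ∎
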